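# The Fisher Metric of an Optimal Markov Approximation Can Be an Exponentially Bad Preconditioner

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian conjugate gradient (RCG) learning for variational Bayes uses the Fisher metric of the approximation, which is cheap to apply for Gaussian chains and trees. We determine how badly this metric can perform when the posterior is Gaussian, the covariance of the approximation is held at its global optimum, and line searches are exact. We assume that the $n\times n$ posterior precision is within a spectral factor $1\pm\varepsilon$ of a matrix with the chosen structure, so that an excellent metric of the same cost exists. For every fixed $\varepsilon\in(0,1/2]$, the optimal chain approximation can nevertheless give condition number $e^{\Omega(n)}$. From a suitable start, RCG then needs $\Omega(n)$ iterations to halve the excess free energy, and exponentially many if it is restarted every $o(n)$ iterations. We also prove matching upper bounds on the condition number and on unrestarted RCG. In the worst case, breakdown begins at $\varepsilon$ of order $1/\log n$ for chains and $1/\sqrt n$ for trees.

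**Keywords:** variational inference, Riemannian conjugate gradient, Gaussian Markov random field, preconditioning, lower bound

## 1. Introduction

Fixed-form variational Bayes (VB) turns inference into a high-dimensional optimisation problem. Honkela et al. (2010) proposed solving it by conjugate gradients in the Fisher geometry of the approximation. For the mean of a Gaussian approximation, this metric is the precision matrix. They singled out factorised, chain and tree structures, for which the metric can be applied in linear time, and reported large speedups. Their convergence theorem guarantees progress over blocks of $n$ iterations in $n$ dimensions.

One would hope for a much stronger guarantee when the structure fits the posterior well. For a Gaussian posterior and a factorised approximation, such a guarantee is available. The metric is then the Jacobi preconditioner. Its condition number is at most $n$ times that of the best diagonal preconditioner (van der Sluis, 1969), and also at most its square. The latter bound is tight up to a constant (Jambulapati et al., 2020).

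In this paper we show that neither guarantee extends to chains or trees. The Fisher metric can be exponentially worse than another metric with the same sparsity, even if the latter has condition number arbitrarily close to one. Table 1 summarises the results.

| Approximation | Lower bound | Upper bound | Order of $\varepsilon$ at breakdown |
|---|---|---|---|
| Factorised (known) | trivial | $O(1)$ | no breakdown |
| Chain | $\lfloor ne^{-17/\varepsilon}\rfloor$ | $O(1+ne^{-c/\varepsilon})$ | $1/\log n$ |
| Worst tree | $\lfloor\varepsilon^2n/343\rfloor$ | $O(1+\varepsilon^2n)$ | $1/\sqrt n$ |

*Table 1: Worst-case bounds over Gaussian posteriors that are $\varepsilon$-close to the structure, with $\varepsilon\le1/2$ and the covariance at its global optimum. They apply both to the logarithm of the condition number and to the number of unrestarted RCG iterations needed to halve the excess free energy.*

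For a Gaussian posterior, VB selects the metric by a trace and log-determinant criterion. This criterion is used in preconditioner design (Kaporin, 1994; Bock and Andersen, 2023), and the upper bound for trees is essentially Kaporin's. Greenbaum and Rodrigue (1989) studied preconditioners that instead minimise the condition number over a sparsity pattern. To our knowledge, both lower bounds and the upper bound for chains are new.

Our examples exploit the preference of VB for regions where its bound is tight, which Turner and Sahani (2011) demonstrated for time series. Margossian and Saul (2023) quantified variance shrinkage for factorised Gaussians, and Sheng et al. (2025) solved the star-structured case for Gaussian targets. The chain results also depend on the classical theory of triangular truncation (Gohberg and Krein, 1970; Kwapień and Pełczyński, 1970).

Section 2 fixes the setting. Section 3 states the theorems and reduces the lower bound to producing one small eigenvalue. Two case studies produce it, for trees in Section 4 and for chains in Section 5. Section 6 discusses the scope of the results, and Appendix A proves the upper bounds.

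## 2. Background

We first recall what VB and RCG reduce to for a Gaussian posterior, and then define what it means for a structure to fit well.

### 2.1 Structured Gaussian Approximations

Let the posterior be $p=\mathcal N(\mu^*,H^{-1})$ on $\mathbb R^n$. Given a graph on $n$ vertices, let $\mathcal L$ be the space of symmetric matrices whose off-diagonal entries vanish outside its edges. The approximation is $q=\mathcal N(\mu,\Lambda^{-1})$ with positive definite $\Lambda\in\mathcal L$. If the graph is a tree, with any choice of root, this says that each non-root variable is an affine function of its parent plus independent Gaussian noise.

Write $\varphi(u)=u-1-\log u\ge0$ and $\|e\|_H^2=e^THe$. Up to a constant, the free energy is

$$\tfrac12\|\mu-\mu^*\|_H^2+\tfrac12\Phi_H(\Lambda),\qquad \Phi_H(\Lambda)=\operatorname{tr}\varphi(\Lambda^{-1}H).$$

We call $\Lambda$ *optimal* if it is a global minimiser of $\Phi_H$ over the positive definite members of $\mathcal L$. One exists because $\varphi$ diverges at $0$ and at $\infty$. Optimality under rescaling gives

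$$\operatorname{tr}(\Lambda^{-1}H)=n. \tag{1}$$

We write $\kappa(\Lambda^{-1}H)$ for the ratio of the extreme eigenvalues. The smallest one measures the underestimation of variance:

$$\lambda_{\min}(\Lambda^{-1}H)=\min_{u\ne0}\frac{\operatorname{Var}_q(u^T\theta)}{\operatorname{Var}_p(u^T\theta)}. \tag{2}$$

### 2.2 Riemannian Conjugate Gradients

The optimal covariance does not depend on $\mu$. Throughout, we hold $\Lambda$ at an optimum and update $\mu$ by RCG with exact line searches. The Riemannian gradient is $\Lambda^{-1}H(\mu-\mu^*)$ and the metric is constant, so RCG is the conjugate gradient method with preconditioner $\Lambda$. Its error $e_t=\mu_t-\mu^*$ satisfies

$$e_t=\pi(\Lambda^{-1}H)e_0, \tag{3}$$

where $\pi$ minimises $\|e_t\|_H$ among polynomials of degree at most $t$ with $\pi(0)=1$. The excess free energy is $\Delta_t=\frac12\|e_t\|_H^2$.

Successive gradients are orthogonal in the metric, so the Powell–Beale restart test has no effect. We also consider restarts with a fixed period $s$. The choice $s=1$ is the Riemannian gradient method, and Honkela et al. (2010) use the period $\sqrt n$ in their mixture experiments.

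### 2.3 Nearly Structured Posteriors

Let $0<\varepsilon\le1/2$. We say that $H$ is *$\varepsilon$-close* to $\mathcal L$ if some $M_0\in\mathcal L$ satisfies

$$(1-\varepsilon)H\preceq M_0\preceq(1+\varepsilon)H. \tag{4}$$

It suffices that $(1-\varepsilon)H_0\preceq H\preceq(1+\varepsilon)H_0$ for some $H_0\in\mathcal L$, as one can take $M_0=(1-\varepsilon^2)H_0$.

Under (4), $\kappa(M_0^{-1}H)\le(1+\varepsilon)/(1-\varepsilon)$. By the Kantorovich inequality, each steepest descent step in the metric $M_0$ multiplies the excess free energy by at most $\varepsilon^2$.

## 3. Limits of Riemannian Conjugate Gradient Learning

Our main result is that the metric selected by VB need not share this behaviour.

**Theorem 1** *Let $0<\varepsilon\le1/2$ and let $k\ge1$ be an integer. Suppose that either*

*(a) $n\ge ke^{17/\varepsilon}$ and the graph is the chain on $n$ vertices, or*

*(b) $n\ge343k/\varepsilon^2$ and the graph is a suitably chosen tree on $n$ vertices.*

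*Then there is an $\varepsilon$-close $H$ whose optimal $\Lambda$ is unique and satisfies*

$$\lambda_{\min}(\Lambda^{-1}H)\le e^{-k},\qquad\kappa(\Lambda^{-1}H)\ge e^k.$$

*There are initial means $\mu_0\neq\mu^*$, arbitrarily close to $\mu^*$, from which*

$$\Delta_t\ge\exp(-e^{-k})\,\Delta_0\qquad\text{for all }t\le k. \tag{5}$$

*From the same initial means, RCG with any restart period $s\le k$ satisfies*

$$\Delta_t\ge\exp(-te^{-k})\,\Delta_0\qquad\text{for all }t\ge0. \tag{6}$$

For the converse, call $\mathcal L$ *banded* if there is a nondecreasing integer function $f$ with $1\le f(t)\le t$ such that $\mathcal L$ consists of the symmetric matrices with $\Lambda_{ts}=0$ whenever $s<f(t)$. The bandwidth is unrestricted. This covers both time-series approximations of Honkela et al. (2010): the blocked chain and the product of independent chains.

**Theorem 2** *There are absolute constants $c,C>0$ with the following property. Let $H$ be $\varepsilon$-close to $\mathcal L$, with $0<\varepsilon\le1/2$, and let $\Lambda$ be optimal. Put $N=\varepsilon^2n$ for an arbitrary graph, or $N=ne^{-c/\varepsilon}$ if $\mathcal L$ is banded. Then*

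$$\log\kappa(\Lambda^{-1}H)\le C(1+N).$$

*For $0<\eta\le1/2$ and any initial mean, unrestarted RCG has $\Delta_t\le\eta\Delta_0$ once $t\ge C(N+\log(1/\eta))$.*

For chains, the condition number is therefore bounded when $\varepsilon\le c/\log n$. When $34/\log n\le\varepsilon\le1/2$, it can be as large as $e^{\lfloor\sqrt n\rfloor}$.

### 3.1 From One Small Eigenvalue to Slow Convergence

Sections 4 and 5 establish the following statement.

**Lemma 3** *Let $0<\varepsilon\le1/2$ and $a\ge1$. There are a tree with at most $\ell a$ vertices and an $\varepsilon$-close $H$ such that every optimal $\Lambda$ has $\lambda_{\min}(\Lambda^{-1}H)<e^{-a}$. One can take $\ell=49/\varepsilon^2$. With $\ell=e^{16/\varepsilon}$, the tree can be a chain.*

A few isolated eigenvalues need not hold up conjugate gradients for long. We therefore tune the small eigenvalue exactly and combine many examples.

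**Proof of Theorem 1** *Tuning.* Given $\lambda\in(0,1)$, take $H$ and an optimal $\Lambda$ from Lemma 3 with $a=\max(1,\log(1/\lambda))$. For $\gamma\in(0,1)$ put

$$H'=(1-\gamma)H+\gamma\Lambda,\qquad M_0'=(1-\gamma)M_0+\gamma\Lambda\in\mathcal L.$$

Then $\pm(M_0'-H')\preceq(1-\gamma)\varepsilon H\preceq\varepsilon H'$, so $H'$ is still $\varepsilon$-close. Moreover,

$$\Phi_{H'}=(1-\gamma)\Phi_H+\gamma\Phi_\Lambda+\text{const}.$$

The matrix $\Lambda$ minimises the first term and uniquely minimises the second, so it is the unique optimum for $H'$. Since $\Lambda^{-1}H'=(1-\gamma)\Lambda^{-1}H+\gamma I$, we can choose $\gamma$ to make the least eigenvalue exactly $\lambda$.

*Assembly.* Let $\tau=e^{-k}/(8k^2)$, and build one tuned component for each of the values

$$\lambda_j=\tau+\tfrac12\sin^2\frac{j\pi}{2k},\qquad j=0,\dots,k.$$

The corresponding values of $a$ satisfy $a_0\le4k$. For $j\ge1$ we have $\lambda_j\ge\frac12(j/k)^2$, so $a_j\le1+2\log(k/j)$. As $k^k/k!\le e^k$, the components have at most $7\ell k\le n$ vertices in total.

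Add single-vertex components of unit precision to reach $n$ vertices. Join all components into a tree, end to end in case (a). From now on, $H$ denotes the direct sum of their precisions. It is $\varepsilon$-close.

The marginal of any admissible $q$ on a component is Markov on that component, because the component is a connected subtree. Let $\Sigma=\Lambda^{-1}$ have diagonal blocks $\Sigma_b$. Then

$$\Phi_H(\Lambda)=\sum_b\Phi_{H_b}(\Sigma_b^{-1})+\log\frac{\prod_b\det\Sigma_b}{\det\Sigma}.$$

By Fischer's inequality, the last term is nonnegative and vanishes only for block-diagonal $\Sigma$. The unique optimum is therefore the direct sum of the component optima. Every $\lambda_j$ is an eigenvalue of $\Lambda^{-1}H$, and $\lambda_{\max}\ge1$ by (1). This proves the spectral claims.

*The first $k$ iterations.* We use the classical interpolation argument (see Greenbaum, 1979). Let $l_j$ be the Lagrange basis polynomials of the nodes $\lambda_j$, and put $\Gamma=\sum_j|l_j(0)|$. The sign of $l_j(0)$ is $(-1)^j$. The shifted Chebyshev polynomial $T_k(1+4\tau-4x)$ equals $(-1)^j$ at $\lambda_j$. Using $1+u^2/2\le\cosh u\le e^{u^2/2}$, we obtain

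$$\Gamma=T_k(1+4\tau)\le e^{4k^2\tau}.$$

Take $H$-orthonormal eigenvectors $u_j$ for the $\lambda_j$. Put $\omega_j=|l_j(0)|/\Gamma$, and let $e_0$ be any nonzero multiple of $\sum_j\sqrt{\omega_j}\,u_j$. If $\deg\pi\le k$ and $\pi(0)=1$, then

$$1=\sum_jl_j(0)\pi(\lambda_j)\le\Gamma\Big(\sum_j\omega_j\pi(\lambda_j)^2\Big)^{1/2}.$$

By (3), $\Delta_t/\Delta_0\ge\Gamma^{-2}$ for $t\le k$, which gives (5).

*Restarts.* The error ratio of a cycle is nondecreasing from one cycle to the next, as in Forsythe (1968). To verify this, let $e,e',e''$ be the errors at consecutive restarts, with $e''=\pi(\Lambda^{-1}H)e'$. By (3), $e'$ is $H$-orthogonal to $(\Lambda^{-1}H)^ie$ for $1\le i\le s$. Hence

$$\|e'\|_H^2=\langle e',\pi(\Lambda^{-1}H)e\rangle_H=\langle e'',e\rangle_H\le\|e''\|_H\|e\|_H.$$

By (5), every cycle thus retains at least the fraction $\exp(-e^{-k})$ of the excess free energy. The excess is nonincreasing, and $t$ iterations involve at most $t$ cycles. This proves (6). ∎

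## 4. Case Study: Tree-Structured Approximations

We first prove Lemma 3 for trees. In both case studies all means are zero, expectations are under $q$, and the variables $\xi$ are independent standard Gaussians.

### 4.1 The Model

Take a root $\theta_0$ with $r$ legs $\theta_0-\theta_i-y_i$, so that $n=2r+1$. Write $z_i=\theta_i-\theta_0$, and let $H$ be the matrix of the quadratic form

$$\delta\theta_0^2+\sum_{i=1}^r(z_i^2+y_i^2-2\varepsilon z_iy_i),\qquad\delta=e^{-\varepsilon^2r/4}.$$

Dropping the terms $2\varepsilon z_iy_i$ leaves a member of $\mathcal L$, so $H$ is $\varepsilon$-close. Also $\operatorname{Var}_p(\theta_0)=1/\delta$.

Under $p$, the leaf $y_i$ is correlated with $z_i$. Under $q$, it can be regressed only on $\theta_i$, which is a useful substitute for $z_i$ only if the root has small variance.

### 4.2 Collapse of the Variance

A general approximation has the form

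$$\theta_0=\sqrt V\xi_0,\qquad z_i=b_i\theta_0+s_i\xi_i,\qquad y_i=c_i\theta_i+t_i\xi_i',$$

with $V,s_i,t_i>0$. Up to a constant, $\Phi_H$ equals $\Psi=\varphi(\delta V)+\sum_i\psi_i$, where

$$\psi_i=\mathbb E[z_i^2+y_i^2-2\varepsilon z_iy_i]-2-\log s_i^2-\log t_i^2.$$

The choice $V=s_i=t_i=1$, $b_i=0$, $c_i=\varepsilon/2$ gives $\psi_i=-\varepsilon^2/2$. Since $\varphi(\delta)\le\log(1/\delta)$,

$$\min\Psi\le-\varepsilon^2r/4. \tag{7}$$

Next we bound $\psi_i$ from below, omitting the index on the parameters. Put $Z=\mathbb Ez_i^2$, $W=\mathbb E\theta_i^2$ and $\sigma=|b|\sqrt{V/Z}$, so that $s^2/Z=1-\sigma^2$. Let $\rho$ be the correlation of $z_i$ and $\theta_i$. Minimising over $c$ and $t$ gives

$$\psi_i\ge(1-\varepsilon^2\rho^2)Z-1-\log s^2\ge\log\frac{1-\varepsilon^2\rho^2}{1-\sigma^2}\ge\sigma^2-2\varepsilon^2\rho^2.$$

The covariance matrix of $(z_i,\theta_i)$ has determinant $Vs^2$, so $Vs^2\le ZW$. Also $|\mathbb Ez_i\theta_i|\le|b|\sqrt{VW}+s^2$. Therefore

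$$|\rho|\le\sigma+s/\sqrt W\le\sigma+\sqrt{Z/V}.$$

As $4\varepsilon^2\le1$, it follows that $\psi_i\ge-4\varepsilon^2Z/V$.

At an optimum, (1) gives $\sum_i\mathbb Ez_i^2\le n/(1-\varepsilon)\le6r$. Thus $\Psi\ge-24\varepsilon^2r/V$, and (7) forces $V\le96$. By (2),

$$\lambda_{\min}(\Lambda^{-1}H)\le96e^{-\varepsilon^2r/4}.$$

For $r=\lceil24a/\varepsilon^2\rceil$ this is less than $e^{-a}$, and $n\le49a/\varepsilon^2$. This proves Lemma 3 for trees.

## 5. Case Study: Markov Chain Approximations

In the tree example, shrinking one variance benefits every leg. Along a chain the variance builds up again, so it must be reduced repeatedly, at a constant cost each time. We offset this cost with a perturbation of norm $\varepsilon$ that yields a gain of order $\varepsilon\log m$ on a block of length about $2m$. The logarithm comes from the triangular part of a Hilbert matrix, as in the classical example of Kwapień and Pełczyński (1970).

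### 5.1 The Model

Let $m=\lceil e^{12/\varepsilon}\rceil$. Divide $\theta_1,\dots,\theta_n$ into $B$ consecutive blocks, each with positions $0,\dots,2m$, so that $n=B(2m+1)$. For $t\ge2$ define the increments

$$z_t=(\theta_t-\theta_{t-1})/w_t,$$

where $w_t=1$ at position $0$ of a block and $w_t=m^{-1/2}$ elsewhere. Write $z_{b,i}$ for the increment at position $i$ of block $b$. Define a symmetric matrix $X$ by

$$z^TXz=2\sum_{b=1}^B\sum_{i,j=1}^m\frac{z_{b,2i}\,z_{b,2j-1}}{\pi(i-j+1/2)}.$$

Its diagonal is zero. For integer $d$ we have $\int_0^1e^{2\pi\mathrm i(d+1/2)u}\,du=\mathrm i/(\pi(d+1/2))$. The Toeplitz matrix in the sum thus has a symbol of modulus one, and $\|X\|\le1$.

Put $Q=I+\varepsilon X$ and $\delta=e^{-2B}$, and define

$$\theta^TH\theta=\delta\theta_1^2+z^TQz.$$

Replacing $Q$ by $I$ gives the tridiagonal precision of a random walk, so $H$ is $\varepsilon$-close. Again $\operatorname{Var}_p(\theta_1)=1/\delta$.

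A general chain approximation has the form

$$\theta_1=\sqrt V\xi_1,\qquad z_t=c_t\theta_{t-1}+s_t\xi_t.$$

Up to a constant, $\Phi_H$ equals

$$\Psi=\varphi(\delta V)+\mathbb E[z^TQz]-\sum_{t\ge2}(1+\log s_t^2). \tag{8}$$

### 5.2 An Approximation with Low Free Energy

Take $V=s_t=1$. Let $c_t=-1$ at position $0$, let $c_t=0$ at odd positions, and let $c_t=-m^{-1/2}$ at positive even positions.

Each block then starts afresh with variance $1$. Over two steps, the variance of $\theta_t$ evolves as

$$v\mapsto(1-1/m)^2(v+1/m)+1/m.$$

This map preserves $[0,3/2]$, and an odd step adds only $1/m$. All variances are therefore at most $2$. Since $\sum_tc_t^2\le2B$,

$$\mathbb E|z|^2-(n-1)=\sum_tc_t^2\,\mathbb E\theta_{t-1}^2\le4B.$$

The expectation of $z_{b,2i}z_{b,2j-1}$ is $-m^{-1}(1-1/m)^{i-j}$ for $j\le i$, and zero for $j>i$. Hence

$$\mathbb E[z^TXz]=-\frac{2B}\pi\sum_{d=0}^{m-1}\frac{(1-d/m)(1-1/m)^d}{d+1/2}\le-\frac{2B}\pi(\log m-1).$$

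Here we used that each numerator is at least $1-2d/m$, and that $\sum_{d<m}(d+1/2)^{-1}\ge1+\log m$. Substitution in (8) gives

$$\min\Psi\le2B+4B-\frac{23}\pi B<-1. \tag{9}$$

### 5.3 Collapse of the Variance

Suppose that an optimum has $V\ge216n^4$. By (1), $\mathbb E[z^TQz]\le n$, so $\mathbb E|z|^2\le2n$.

Put $r_t=\theta_t-\theta_1$. Since $w_t\le1$, Cauchy–Schwarz gives $\mathbb Er_t^2\le2n^2$, and hence $\mathbb E\theta_t^2\ge V/4$. From $\sum_tc_t^2\,\mathbb E\theta_{t-1}^2\le2n$ we obtain $|c|^2\le8n/V$. The vector with entries $u_t=c_tr_{t-1}$ therefore satisfies

$$\mathbb E[u^TQu]\le\frac32\cdot\frac{8n}V\cdot2n^2\le\frac1{9n}.$$

Now $z_t-u_t=c_t\theta_1+s_t\xi_t$, and $Q$ has unit diagonal. Consequently

$$\sum_ts_t^2\le Vc^TQc+\sum_ts_t^2=\mathbb E[(z-u)^TQ(z-u)]\le\mathbb E[z^TQz]+\frac23+\frac1{9n}.$$

By (8), $\Psi\ge\varphi(\delta V)+\sum_t\varphi(s_t^2)-1\ge-1$. This contradicts (9), so every optimum has $V<216n^4$.

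Finally, choose $B=\lceil53a/\varepsilon\rceil$. Then $216B^4\le e^B$ and $2m+1\le e^{13/\varepsilon}$. By (2),

$$\lambda_{\min}(\Lambda^{-1}H)<216B^4(2m+1)^4e^{-2B}\le e^{52/\varepsilon-B}<e^{-a}.$$

The length of the chain is $n\le(54a/\varepsilon)e^{13/\varepsilon}\le ae^{16/\varepsilon}$. This completes the proof of Lemma 3, and with it that of Theorem 1.

## 6. Discussion

RCG asks one matrix to serve both as the approximate precision and as the preconditioner. For Gaussian posteriors and factorised approximations, the two roles are compatible. For chains and trees, underestimating one variance by the factor $e^k$ costs only about $k/2$ in free energy. Many small gains elsewhere can pay for this, and the preconditioner is then ruined. In particular, the $n$-step horizon in the convergence theorem of Honkela et al. (2010) cannot be shortened to $o(n)$ by assuming a spectral fit of any fixed accuracy.

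The lower bounds concern the metric at the global VB solution and a worst-case initial mean. A run whose covariance is still far from that solution, or settles at another local optimum, may behave differently. The results therefore do not conflict with the reported experiments.

The chain examples are also very long, and we have not optimised their constants. Theorem 2 shows that length exponential in $1/\varepsilon$ is unavoidable, so chains are much more robust than general trees. The best constant in that exponent remains open.

## Appendix A. Convergence of the Riemannian Conjugate Gradient Algorithm for Nearly Structured Posteriors

This appendix proves Theorem 2. We write $s_i(X)$ for the singular values in decreasing order, $\|X\|_p$ for the Schatten norms, and $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. The absolute constant $C$ may change between occurrences.

### A.1 Reduction to a Divergence Bound

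It suffices to find a matrix $M$ with

$$H/2\preceq M\preceq2H,\qquad D:=\operatorname{tr}\varphi(\Lambda^{-1}M)\le CN. \tag{10}$$

Indeed, the ordered eigenvalues of $\Lambda^{-1}H$ and $\Lambda^{-1}M$ then agree within a factor $2$. Outside $[1/2,2]$ we have $1+|\log u|\le C\varphi(u)$. The eigenvalues $\lambda_i$ of $\Lambda^{-1}H$ outside $[1/4,4]$ therefore satisfy

$$\sum_i(1+|\log\lambda_i|)\le CD,$$

which bounds $\log\kappa$.

Following the standard treatment of outliers (Axelsson and Lindskog, 1986), use the polynomial $(1-x/4)^j\prod_i(1-x/\lambda_i)$ as a competitor in (3). It has degree at most $j+CD$ and vanishes at the outliers. On $[1/4,4]$ its modulus is at most $(15/16)^je^{CD}$. This gives the iteration bound.

For an arbitrary graph, take $M=H$. Optimality, (4) and the inequality $\varphi(u)\le(u-1)^2/u$ give $D\le\Phi_H(M_0)\le2\varepsilon^2n$. After enlarging $C$, this also covers banded $\mathcal L$ when $\varepsilon$ exceeds any fixed positive constant. It remains to treat banded $\mathcal L$ and small $\varepsilon$.

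### A.2 Geometry of Banded Approximations

We use the Krein–Matsaev inequalities (Gohberg and Krein, 1970, Chapter III; for the second, see also Aleksandrov and Peller, 2022, Section 8). Let $\mathcal T$ retain the strictly lower triangular part of a square matrix. There is a constant $C_0\ge1$, independent of the dimension, such that

$$\|\mathcal TX\|_p\le C_0p\|X\|_p\quad(2\le p<\infty),\qquad s_i(\mathcal TX)\le C_0\|X\|_1/i. \tag{11}$$

Let $\mathcal B$ be the space of all real $n\times n$ matrices whose $(t,s)$ entry vanishes for $s<f(t)$. It is closed under multiplication on either side by upper triangular matrices, and its symmetric members form $\mathcal L$.

Fix a positive definite $M\in\mathcal L$ and put $\mathcal A=M^{-1/2}\mathcal BM^{-1/2}$. Let $\mathcal R$ be the orthogonal projection onto $\mathcal A^\perp$, and $\mathcal P$ the orthogonal projection onto the symmetric members of $\mathcal A$. Write $M=UU^T=V^TV$, with $U,V$ upper triangular with positive diagonals.

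**Lemma 4** *The map $\mathcal R$ satisfies both inequalities in (11). For symmetric $X$,*

$$X-\mathcal PX=\mathcal RX+(\mathcal RX)^T. \tag{12}$$

**Proof** The matrices $O_1=U^{-1}M^{1/2}$ and $O_2=M^{1/2}V^{-1}$ are orthogonal, and $O_1\mathcal AO_2=\mathcal B$. After this change of bases, $\mathcal R$ retains the entries with $s<f(t)$. Arrange the rows and columns in one list in which column $s$ precedes row $t$ exactly when $s<f(t)$. Padding with zeros then realises $\mathcal R$ as $\mathcal T$ in dimension $2n$. This proves the first claim.

We have $\mathcal A^\perp=M^{1/2}\mathcal B^\perp M^{1/2}$. If $F\in\mathcal B^\perp$ and $M_{at}F_{ts}\ne0$, then $a\ge f(t)>s$. Thus $MF$ is strictly lower triangular, and $\operatorname{tr}(MFMF')=0$ for all $F,F'\in\mathcal B^\perp$. Equivalently, transposition maps $\mathcal A^\perp$ into $\mathcal A$.

It follows that $X-\mathcal RX-(\mathcal RX)^T$ is a symmetric member of $\mathcal A$. The matrix $\mathcal RX+(\mathcal RX)^T$ is orthogonal to all such members, which proves (12). ∎

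The covariances of banded approximations form a curved set. The next lemma bounds its deviation from $\mathcal A$ globally.

**Lemma 5** *For positive definite $\Lambda\in\mathcal L$, put $S=M^{1/2}\Lambda^{-1}M^{1/2}$. There is a matrix $W$ with $S-W\in\mathcal A$ and*

$$\|W\|_1\le\operatorname{tr}\varphi(S),\qquad\|W\|_2\le\|S\|_2+2\sqrt{\operatorname{tr}S}+\sqrt n.$$

**Proof** Factor $\Lambda=U_1U_1^T=V_1^TV_1$ in the same way as $M$, and define

$$J=M^{-1/2}UU_1^{-1}M^{1/2},\qquad K=M^{1/2}V_1^{-1}VM^{-1/2},\qquad\Omega=JS^{-1}K.$$

Multiplying these on both sides by $M^{1/2}$ gives $UU_1^{-1}M$, $MV_1^{-1}V$ and $UU_1^{-1}\Lambda V_1^{-1}V$. All three belong to $\mathcal B$, so $J,K,\Omega\in\mathcal A$.

Direct multiplication gives $J^TJ=KK^T=S$. Hence $\Omega$ is orthogonal, $J^T\Omega=K$ and $\Omega K^T=J$. Put

$$W=(J-I)^T\Omega(K-I)^T=S-J-K+\Omega.$$

The second expression shows that $S-W\in\mathcal A$ and gives the bound on $\|W\|_2$.

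The matrix $J$ is similar to a triangular matrix with positive diagonal, so $\operatorname{tr}J\ge n+\log\det J$. Therefore

$$\|J-I\|_2^2=\operatorname{tr}S-2\operatorname{tr}J+n\le\operatorname{tr}\varphi(S).$$

The same holds for $K$. The inequality $\|W\|_1\le\|J-I\|_2\|K-I\|_2$ completes the proof. ∎

### A.3 A Well-Conditioned Competitor

Assume $\varepsilon\le1/(54C_0)$. Let $M$ minimise $\Phi_H$ over the compact set $\{M\in\mathcal L:H/2\preceq M\preceq2H\}$, and use this $M$ in the notation of Section A.2. Put

$$A=M^{-1/2}HM^{-1/2},\qquad A_0=M^{-1/2}M_0M^{-1/2},\qquad E=A-A_0,\qquad Y=\mathcal P(A-I).$$

By (4), $\|E\|_\infty\le2\varepsilon$. In these coordinates $-Y$ is the gradient of $\Phi_H$ at $M$. We show that it is small.

The constraints are convex and $M_0$ is strictly feasible. The first-order optimality conditions therefore provide $G_1,G_2\succeq0$ such that, with $G=G_1-G_2$,

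$$Y=\mathcal PG,\qquad\langle G_1,2A-I\rangle=0,\qquad\langle G_2,I-A/2\rangle=0.$$

Together with (4), these give

$$\langle G,A_0-I\rangle\le-\tfrac{1-\varepsilon}2\operatorname{tr}G_1-(1-2\varepsilon)\operatorname{tr}G_2\le-\tfrac13\|G\|_1.$$

Since $A_0-I$ is in the range of $\mathcal P$,

$$\|Y\|_2^2=\langle Y,E\rangle+\langle G,A_0-I\rangle\le2\varepsilon\|Y\|_1-\tfrac13\|G\|_1. \tag{13}$$

By Lemma 4, $Y=G-\mathcal RG-(\mathcal RG)^T$. Weyl's inequality for the singular values of a sum then gives $s_i(Y)\le9C_0\|G\|_1/i$. Splitting the singular values at any real index $x\in(0,n]$ yields

$$\|Y\|_1\le\sqrt x\,\|Y\|_2+9C_0\big(1+\log(n/x)\big)\|G\|_1.$$

Choose $x=n\exp(1-1/(54C_0\varepsilon))$. The terms containing $G$ cancel in (13), leaving

$$\|Y\|_2\le2\varepsilon\sqrt x. \tag{14}$$

### A.4 Comparison with the Optimum

Let $\Lambda$ be optimal and take $S,W$ from Lemma 5, so that $D=\operatorname{tr}\varphi(S)$. Stationarity of $\Lambda$ in the direction $M_0$ reads

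$$\operatorname{tr}(\Lambda^{-1}H\Lambda^{-1}M_0)=\operatorname{tr}(\Lambda^{-1}M_0).$$

With (1) and (4), this gives $\operatorname{tr}[(\Lambda^{-1}H)^2]\le3n$. As $M\preceq2H$, we get $\operatorname{tr}S\le2n$ and $\|S\|_2\le4\sqrt n$. Hence $\|W\|_2\le8\sqrt n$.

By (12), $A-I=Y+\mathcal RE+(\mathcal RE)^T$. Also $S-I-W\in\mathcal A$. Global optimality of $\Lambda$ now gives

$$0\ge\Phi_H(\Lambda)-\Phi_H(M)=D+\langle A-I,S-I\rangle=D+\langle Y,S-I\rangle+2\langle\mathcal RE,W\rangle. \tag{15}$$

Let $Z$ be the part of the singular value decomposition of $\mathcal RE$ with singular values above $1/4$. For $p=1/(8eC_0\varepsilon)\ge2$, Lemma 4 gives

$$\|Z\|_2^2\le4^p\|\mathcal RE\|_p^p\le(8C_0p\varepsilon)^pn=e^{-p}n.$$

Consequently

$$|\langle\mathcal RE,W\rangle|\le\tfrac14\|W\|_1+\|Z\|_2\|W\|_2\le D/4+8ne^{-p/2}.$$

Inserting this and (14) into (15), we find

$$D/2\le10\varepsilon\sqrt{nx}+16ne^{-p/2}\le Cne^{-c/\varepsilon},\qquad c=1/(108C_0).$$

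This is (10), and Theorem 2 follows. ∎
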